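# When Can Sampling Align Reward Modeling? Gross Substitutes and Optimal Preference Samplers for General RLHF Pipelines

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward model is trained to predict preferences but is judged by the policy it produces. Feng et al. (2025) showed that, for exact KL-regularized optimization, a suitable choice of comparison pairs aligns the gradients of these two objectives. We determine how far this principle extends, for any smooth policy optimizer. Alignment by sampling is possible if and only if the optimizer has *gross substitutes*: raising the reward of one response never makes another more likely. The aligned sampler is then unique. Otherwise there is an instance on which reward modeling worsens the policy under every sampler, and we compute the unavoidable misalignment exactly. Soft best-of-$N$ satisfies the condition, while policies of limited capacity and agents in random environments do not. We then solve the statistical problem for all these optimizers. An explicit sampler that never sees the reward model's gradients, combined with a corrected update, restores alignment. Its local minimax risk is within a factor 34 of that of the best adaptive, model-aware procedure.

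## 1 Introduction

Reinforcement learning from human feedback (RLHF) has two stages. A reward model is fitted to pairwise comparisons, and a policy optimizer turns that model into a policy. The stages pursue different objectives, and a more accurate reward model can yield a worse policy (Chen et al., 2024; Razin et al., 2025).

Feng et al. (2025) proposed to remove this mismatch through data collection. Under their sampler, T-PILAF, the gradient of the preference loss is proportional to the gradient of the true objective, up to a second-order error. The asymptotic value gap also depends on the reward model only through its dimension.

Their analysis assumes that the second stage solves the KL-regularized problem exactly, over all policies. Reward models are also used for best-of-$N$ selection, with other penalties, for networks of limited capacity, and for agents whose tools respond randomly. Moreover, their analysis has no lower bound. This leaves two questions. *For which policy optimizers can sampling align reward modeling? And which sampler needs the fewest labels?*

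We answer both. We call the policy optimizer a *pipeline*.

- *(Characterization)* Sampling can align a pipeline exactly when it has gross substitutes. This is also exactly the condition under which improving a reward model on every pair can never hurt the policy (Theorem 4.1).
- *(Exact price)* When the condition fails, one number determines the best achievable gradient alignment, the best tolerance to misspecification, and how misleading pairwise accuracy can be (Theorem 4.2).
- *(Statistical optimality)* For every pipeline we give a sampler and an aligned gradient estimate, with a finite-sample guarantee that allows misspecification. The resulting risk is locally minimax optimal up to an absolute constant (Theorems 4.3 and 4.4). T-PILAF can be exponentially worse.
- *(Classification)* We decide the condition for the standard pipelines. Among token-level penalties, only KL satisfies it at every response length (Section 5).

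### 1.1 Related Work

**Existing Sampling Schemes.** Shi et al. (2025) and Feng et al. (2025) design samplers for direct preference optimization (DPO; Rafailov et al., 2023). Wu et al. (2026) study sampling under $f$-divergence penalties, and Jin et al. (2026) select pairs by gradient alignment. To our knowledge, no earlier work characterizes when alignment is possible.

**Optimal Design.** The closest statistical result is due to Han et al. (2026). For the KL objective, they bound the value gap above and below by a trace criterion. Their design uses the model's gradients, and the ratio of their bounds depends on regularity constants of the instance. Kim et al. (2026) use a feature-based G-optimal design. Our sampler applies to any pipeline, needs only the current rewards and the dimension of the reward model, and loses an absolute constant.

Appendix A credits the mathematical ideas we borrow.

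## 2 Problem Setup and Motivation

### 2.1 Preference Data and Reward Modeling

Let $\mathcal Z$ be a finite set of prompt–response pairs, whose elements we simply call responses. A policy is a probability vector on $\mathcal Z$ with a fixed prompt marginal $\rho$. A *pair* $\{a,b\}$ consists of two distinct responses to the same prompt. A *sampler* $\mu$ is a distribution on pairs. We write $f_{ab}=f(a)-f(b)$, and sums over $ab$ count each pair once.

**Preference Data.** Annotators prefer $a$ to $b$ with probability $\sigma(r^\star_{ab})$. Here $\sigma$ is the sigmoid and $r^\star\in\mathbb R^{\mathcal Z}$ is the unknown oracle reward.

**Reward Modeling.** A reward model is a $C^1$ map $\theta\mapsto r_\theta$ from $\mathbb R^d$ to $\mathbb R^{\mathcal Z}$. It need not contain $r^\star$. At the current parameter, write $r=r_\theta$ and $e=r^\star-r$, and let $u$ be the $|\mathcal Z|\times d$ Jacobian. With the sampler held fixed, the population logistic loss $\mathcal L_\mu$ has gradient

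$$
\nabla\mathcal L_\mu=-\sum_{ab}\mu_{ab}\{\sigma(r^\star_{ab})-\sigma(r_{ab})\}\,u_{ab}=-u^\top L_\mu e+O(\|e\|^2),\tag{1}
$$

where $f^\top L_\mu g=\sum_{ab}\mu_{ab}\sigma'(r_{ab})f_{ab}g_{ab}$. Nonnegative weights chosen before labeling can be absorbed into $\mu$ and the step size.

A *Laplacian* is a form $\sum_{ab}c_{ab}f_{ab}g_{ab}$ with all $c_{ab}\ge0$. Thus Laplacians are exactly the nonnegative multiples of the matrices $L_\mu$. For a symmetric matrix $M$, we write $M(f,g)=f^\top Mg$ and $M(f)=M(f,f)$.

### 2.2 Policy Optimization

A *pipeline* consists of a set $\Pi$ of policies and a penalty $\Omega:\Pi\to\mathbb R$. Neither has to be convex. Given a reward $r$, it returns a maximizer $\pi_r$ in

$$V(r)=\max_{\pi\in\Pi}\ \{\langle\pi,r\rangle-\Omega(\pi)\}.$$

**Standing assumption.** The maximum is always attained. On an open convex set $\mathcal R$ containing the current reward, $V$ is $C^2$ and its Hessian $Q_r$ is nonzero.

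The function $V$ is convex and every maximizer is a subgradient, so $\pi_r=\nabla V(r)$ on $\mathcal R$. Hence $Q=Q_r$ is positive semidefinite, with entries $\partial\pi_r(a)/\partial r(b)$. It annihilates functions of the prompt alone.

The oracle objective is $J(\pi)=\langle\pi,r^\star\rangle-\Omega(\pi)$, and the value gap is $\mathrm{Gap}(\pi)=V(r^\star)-J(\pi)$.

### 2.3 Motivation: Two Quadratic Forms

Since $J(\pi_r)=V(r)+\langle\nabla V(r),r^\star-r\rangle$, we have

$$
\nabla J:=\nabla_\theta J(\pi_{r_\theta})=u^\top Qe,\qquad
\mathrm{Gap}(\pi_{r'})=\tfrac12Q(r^\star-r')+o(\|r^\star-r'\|^2).\tag{2}
$$

The first identity holds for every $r^\star$, and the second holds as $r',r^\star\to r$. The policy therefore measures reward errors by $Q$, whereas reward modeling measures them by a Laplacian of our choice.

**Definition 2.1.** The pipeline has *gross substitutes* at $r$ if $\partial\pi_r(a)/\partial r(b)\le0$ for all distinct $a,b\in\mathcal Z$.

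## 3 Theoretical Sampling Schemes

### 3.1 The Substitution Sampler

Under gross substitutes, let $c_{ab}=-\partial\pi_r(a)/\partial r(b)$ be the rate at which $b$ displaces $a$. The *substitution sampler* is

$$
\mu_{ab}=\frac1{C_r}\,\frac{c_{ab}}{\sigma'(r_{ab})},\qquad C_r=\sum_{ab}\frac{c_{ab}}{\sigma'(r_{ab})}.\tag{3}
$$

For the KL penalty with coefficient $\beta$, we have $c_{ab}=\rho(x)\pi_r(a\mid x)\pi_r(b\mid x)/\beta$. In that case (3) is T-PILAF, including its prompt weights, with identical responses discarded.

### 3.2 The Ladder Sampler

The second scheme applies to every pipeline. Fix $1\le d\le|\mathcal Z|$.

**(i) Build a ladder.** For each prompt, sort the responses by $r$, breaking ties arbitrarily. The first response is an *anchor*. The next anchor is the first response whose reward exceeds the previous anchor's by at least 1, and so on. Join every response except the first to the last anchor strictly before it. This gives one tree per prompt.

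Index the edges by $j$, with child $a_j$ and parent $b_j$, and abbreviate $f_j=f_{a_jb_j}$. Let $S_j$ consist of $a_j$ and its descendants. Define

$$D_j=\sigma'(r_j)^{-1/2}=2\cosh(r_j/2),\qquad q_j=D_j\,Q^{1/2}\mathbf 1_{S_j}.$$

**(ii) Weight the edges.** Let $\mathcal P_d=\{P:0\preceq P\preceq I,\ \operatorname{tr}P\le d\}$. Solve the concave maximization problem

$$
\sqrt{\Lambda_d}=\max_{P\in\mathcal P_d}\sum_j\sqrt{q_j^\top Pq_j}.\tag{4}
$$

For a maximizer $P_\star$, the *ladder sampler* draws edge $j$ with probability $\mu_j=(q_j^\top P_\star q_j/\Lambda_d)^{1/2}$.

**(iii) Estimate the gradient.** Draw edges $j_1,\dots,j_n$ independently. Let $Y_i=1$ if the annotator prefers the child, and $Y_i=0$ otherwise. Set

$$
\widehat g=\frac1n\sum_{i=1}^n\frac{Y_i-\sigma(r_{j_i})}{\mu_{j_i}\,\sigma'(r_{j_i})}\ \nabla_\theta\,\pi_{r_\theta}(S_{j_i}).\tag{5}
$$

The logistic gradient multiplies each residual by the change in a reward difference. Estimate (5) multiplies it by the policy mass that moves across the compared edge.

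Steps (i) and (ii) do not use $u$. If $d\ge\operatorname{rank}Q$, the projection onto the range of $Q$ solves (4), and $\mu_j\propto D_j\sqrt{Q(\mathbf 1_{S_j})}$. This closed form applies whenever the reward model has at least as many parameters as a smoothly parametrized policy.

## 4 Theoretical Analysis

Section 4.1 determines what sampling can achieve with the usual loss. Section 4.2 determines how many labels are needed when the update may also be chosen. The proofs are in Appendix B.

### 4.1 Optimization Considerations

**Theorem 4.1 (When sampling aligns reward modeling).** *The following are equivalent.*

*(a) The pipeline has gross substitutes at every $r\in\mathcal R$.*

*(b) For each $r\in\mathcal R$ there are a sampler $\mu$ and $C>0$ such that $\nabla J=-C\,\nabla\mathcal L_\mu+O(\|r^\star-r\|^2)$ for every reward model through $r$.*

*(c) For every model and every $r^\star$, each stationary point of $\theta\mapsto J(\pi_{r_\theta})$ with $r_\theta\in\mathcal R$ is a stationary point of $\mathcal L_\mu$ for some sampler. The sampler may depend on the model and on $r^\star$.*

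*(d) For all $r,r'\in\mathcal R$ and all $r^\star$: if $r'_{ab}$ lies between $r_{ab}$ and $r^\star_{ab}$ for every pair, then $J(\pi_{r'})\ge J(\pi_r)$.*

*When these hold, (3) is the only sampler satisfying (b), and it obeys*

$$
\|\nabla J+C_r\nabla\mathcal L_\mu\|\le\sum_{ab}c_{ab}\{\exp|e_{ab}|-1-|e_{ab}|\}\,\|u_{ab}\|.\tag{6}
$$

*If gross substitutes fails at $r$, there are a model $r_\theta=r+\theta f$ with $\theta\in\mathbb R$ and oracle rewards arbitrarily close to $r$ such that, for **every** sampler, the minimizer of $\mathcal L_\mu$ yields a strictly worse policy than $\pi_r$.*

Statements (c) and (d) allow errors of any size. For a linear model the loss is convex, so (c) says that the best model for the policy minimizes the population loss on suitably chosen data. Without gross substitutes, even a data collector who knows $r^\star$ cannot always arrange this.

To quantify the failure, define

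$$\kappa=\inf\{k:\ Q\preceq L\preceq kQ\ \text{ for some Laplacian }L\}\in[1,\infty].$$

We assess a sampler in two ways, both read off from (1) and (2).

- Its *alignment error* is the least $m$ such that, for some $C\ge0$, $|(Q-CL_\mu)(f,e)|\le m\sqrt{Q(f)Q(e)}$ for all $f,e$. The left side is the first-order mismatch of the two gradients along a model direction $f$. Ignoring the data, by taking $C=0$, achieves $m=1$.
- Its *misspecification factor* is the least $A$ such that $Q(e-\hat f)\le A\min_{f\in F}Q(e-f)$ for every subspace $F$, every $e$, and every minimizer $\hat f$ of $L_\mu(e-f)$ over $F$. To leading order, this compares the gap of the fitted model with that of the best model in its class.

**Theorem 4.2 (The price of misalignment).**

*(i) The smallest alignment error of any sampler is $(\kappa-1)/(\kappa+1)$.*

*(ii) The smallest misspecification factor of any sampler is $(\kappa+1)^2/(4\kappa)$.*

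*(iii) Over square-integrable random error vectors $f$ and $g$,*

$$\kappa=\sup\big\{\mathbb E\,Q(g):\ \mathbb E\,Q(f)\le1,\ \ \mathbb E\,g_{ab}^2\le\mathbb E\,f_{ab}^2\ \text{for every pair}\big\}.$$

*For $\kappa=\infty$, the values in (i) and (ii) are $1$ and $\infty$. We have $\kappa=1$ exactly when the pipeline has gross substitutes at $r$.*

By (iii), one training method can have no larger mean squared error than another on every pair, yet have nearly $\kappa$ times its value gap. No choice of test pairs would reveal this. Plackett–Luce rankings do not improve (i) or (ii), because the Hessian of their loss is a sum of softmax covariances and hence a Laplacian.

### 4.2 Statistical Considerations

The ladder sampler with update (5) avoids this obstruction. Let $H=u^\top Qu$, let $H^+$ be its pseudoinverse, and write $\|g\|_{H^+}^2=g^\top H^+g$.

**Theorem 4.3 (Alignment for every pipeline).** *Use the ladder sampler with any reward model that has at most $d$ parameters. For every $n$ and every $r^\star$ with $\max_j|e_j|\le\delta\le1$,*

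$$
\mathbb E\,\|\widehat g-\nabla J\|_{H^+}^2\le\Lambda_d\Big(\frac{\exp\delta}{n}+\frac{\delta^4}{4}\Big).\tag{7}
$$

*Let $\widehat\pi$ be the pipeline's output for the parameter $\theta+H^+\widehat g$. For fixed $R$, uniformly over $r^\star=r+h/\sqrt n$ with $\|h\|_\infty\le R$,*

$$
n\,\mathbb E\,\mathrm{Gap}(\widehat\pi)\le\frac12\min_wQ(h-uw)+\frac{\Lambda_d}2+o(1).\tag{8}
$$

The first term in (8) is the scaled gap of the best nearby model. Thus the misspecification factor is 1, even when $\kappa=\infty$. The second term cannot be substantially improved, even for a correctly specified model.

**Theorem 4.4 (Matching lower bound).** *For every pipeline, every $r\in\mathcal R$ and every $1\le d\le|\mathcal Z|$, there are a $d$-parameter linear model $r+u\theta$ and a radius $R$ such that*

$$
\liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{r^\star=r+u\theta,\ \|\theta\|\le R/\sqrt n}\ n\,\mathbb E\,\mathrm{Gap}(\widehat\pi)\ \ge\ \frac{\Lambda_d}{68}.
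$$

*A procedure may know $u$, choose its $n$ prompts and pairs adaptively, and output any policy in $\Pi$.*

The local minimax value gap for the hardest $d$-parameter reward model is therefore $\Theta(\Lambda_d/n)$. Adaptivity and gradient-based design together can improve it by at most a factor 34.

**Plain maximum likelihood.** For a correct model with nonsingular information $I_\mu=u^\top L_\mu u$, the classical asymptotic risk of maximum likelihood is $\operatorname{tr}(HI_\mu^{-1})/(2n)$. Under the ladder sampler this is also at most $\Lambda_d/(2n)$ (Appendix B.2.1). The corrected update is needed only for alignment under misspecification.

**Alignment by sampling can be expensive.** Under (3) we have $L_\mu=Q/C_r$, so the same risk equals $dC_r/(2n)$. Consider the KL pipeline with one prompt, rewards $0,1,\dots,B$, and a uniform current policy. Then

$$C_r\ge\frac{\exp B}{\beta(B+1)^2},\qquad \Lambda_d\le\Big(\sum_j\|q_j\|\Big)^2\le\frac{1.3\,B^2}{\beta}.$$

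The first bound keeps only the extreme pair. The second uses $D_j^2<5.1$ and $Q(\mathbf 1_{S_j})\le1/(4\beta)$. Since (3) is the only aligned sampler, no sampler makes the usual loss both aligned and efficient on this example.

## 5 Pipelines Used in Practice

The following table summarizes this section. The proofs are in Appendix C.

| Pipeline | Aligned by sampling? | Pairs to compare |
|---|---|---|
| Exact KL, including DPO | Yes | T-PILAF |
| Soft best-of-$N$ | Yes | Two draws from one candidate set |
| Entropic transport penalty | Yes | Two draws around one reference response |
| Sequence-level $f$-divergence | Yes | Two draws weighted by curvature |
| Token-level penalty other than KL | Not at all lengths | Ladder, with update (5) |
| Policy of limited capacity | No, $\kappa=\infty$ | Ladder, with update (5) |
| Agent in a random environment | No, $\kappa=\infty$ | Ladder, with update (5) |

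**Proposition 5.1 (Pipelines with gross substitutes).**

*(i) For each prompt $x$, let $W$ be a random distribution on its responses. For $\tau>0$, put $p_W\propto W\exp(r/\tau)$. The pipeline with $\pi_r(\cdot\mid x)=\mathbb E\,p_W$ has gross substitutes, with $c_{ab}=\rho(x)\,\mathbb E[p_W(a)p_W(b)]/\tau$.*

*(ii) Let $\Pi$ be unrestricted and $\Omega=\beta D_\varphi(\pi\|\pi_{\rm ref})$, where $\varphi$ is $C^2$ with $\varphi''>0$ on $(0,\infty)$. Wherever $\pi_r$ has full support, gross substitutes holds with $c_{ab}=\rho(x)w(a)w(b)/\sum_yw(y)$. Here $w=\pi_{\rm ref}(\cdot\mid x)/\{\beta\varphi''(\pi_r/\pi_{\rm ref})\}$.*

In (i), taking $W=\pi_{\rm ref}$ gives the KL pipeline. Taking $W$ to be the empirical distribution of $N$ reference samples gives soft best-of-$N$ (Verdun et al., 2025). Taking $W\propto\exp\{-\mathrm{cost}(\cdot,y')/\tau\}$ with $y'\sim\pi_{\rm ref}$ gives an entropic transport penalty. In each case the two compared responses share the same $W$, and the pair is then reweighted by $1/\sigma'$.

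**Proposition 5.2 (Pipelines that cannot be aligned).** *We have $\kappa=\infty$ in each of the following cases.*

*(i) $\Pi$ is a locally Lipschitz image of $\mathbb R^k$, and more than $2k$ responses have $\partial\pi_r(a)/\partial r(a)>0$.*

*(ii) Responses are trajectories. After some history, the environment gives a particular reply with a fixed probability in $(0,1)$, and the probability of reaching that history has nonzero gradient in $r$.*

Case (i) shows that the extension to PPO in Feng et al. (2025) depends on their assumption of exact optimization over all policies. Their DPO result is unaffected, because there the capacity limit lies in the reward model and the pipeline is unrestricted.

Finally, consider responses of $T$ tokens from a finite vocabulary of size at least two. Let $\Pi$ be unrestricted, with penalty $\Omega(\pi)=\mathbb E_\pi\sum_t\omega(\pi(\cdot\mid y_{<t}))$. Assume that $\omega$ is continuous and convex on the simplex, and $C^2$ with positive definite Hessian on its relative interior.

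**Theorem 5.3 (KL is the only alignable token-level penalty).** *This pipeline has gross substitutes for every $T$, at every reward whose policy has full support, if and only if $\omega(p)=\beta\,\mathrm{KL}(p\|p_0)+\text{const}$ for some $\beta>0$ and some distribution $p_0$.*

For example, the $\chi^2$ penalty can be aligned when applied to whole responses, but not in general when applied token by token.

## 6 Conclusion

Choosing comparisons can align the usual reward loss exactly for pipelines with gross substitutes. For every smooth pipeline, the ladder sampler and a corrected update achieve alignment at the optimal worst-case label cost, up to an absolute constant.

The results have limits. Like those of Feng et al. (2025), the value-gap bounds are asymptotic, and they do not address exploration far from the current model. The negative results allow arbitrary reward errors and concern samplers fixed before the labels are seen. We have not optimized the constant 34. Problem (4) has size polynomial in $|\mathcal Z|$, so a language model would require an approximation from generated candidates. We report no experiments.

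## A Additional Literature Review

**Substitutes and Laplacians.** Gross substitutes comes from equilibrium theory (Arrow et al., 1959), and its connection with Laplacians is classical (Murota, 2003). Random-utility models are known to satisfy it, and nested logit models do so under a condition on their temperatures (McFadden, 1981). Theorem 4.1(d) and Theorem 4.2(iii) are nonlinear and quantitative relatives of the contraction criterion of Beurling and Deny (1958). The factor in Theorem 4.2(ii) comes from the Wielandt inequality (Horn and Johnson, 2013). The weight $1/\sigma'$ in (3) is taken from Shi et al. (2025) and Feng et al. (2025).

**Comparison Designs.** Spectral designs for comparisons appear in Osting et al. (2012) and Olesker-Taylor and Zanetti (2024). Kahle et al. (2019) show that saturated D-optimal designs are paths. Comparing items of similar strength to avoid saturation is also an existing idea (Chen et al., 2025; Chierichetti et al., 2026). The square-root allocation in (4) follows Elfving (1952). For $d=1$, relaxing and rounding a sum of norms is the robust PCA problem of McCoy and Tropp (2011).

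**Decision-Aware Learning.** Differentiating through a downstream optimizer, as (5) does, is standard (Donti et al., 2017; Chakraborty et al., 2024).

## B Proof of Main Results

Since $|\sigma''|\le\sigma'$, we have $|\sigma'(z+s)-\sigma'(z)|\le\sigma'(z)(\exp|s|-1)$. Integrating gives

$$
|\sigma(z+s)-\sigma(z)-\sigma'(z)s|\le\sigma'(z)(\exp|s|-1-|s|).\tag{9}
$$

### B.1 Optimization Considerations

#### B.1.1 Proof of Theorem 4.1

**Gross substitutes implies (b), (c) and (d).** In each column of $Q$, the entries belonging to any one prompt sum to zero. Entries that link different prompts are nonpositive, so they vanish. Hence

$$Q(f,g)=\sum_{ab}c_{ab}f_{ab}g_{ab}.\tag{10}$$

By (2), $\nabla J=\sum_{ab}c_{ab}e_{ab}u_{ab}$. Substituting (3) into (1) and applying (9) gives (6), and thus (b).

For uniqueness, apply (b) to the model $r_\theta=\theta$. Comparing linear terms in $e$ gives $Q=CL_\mu$, whose off-diagonal entries determine $\mu$.

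For (c), let $s_{ab}>0$ be the slope of the secant of $\sigma$ between $r_{ab}$ and $r^\star_{ab}$, or the derivative if these coincide. Take $\mu_{ab}\propto c_{ab}/s_{ab}$. By (1), $-\nabla\mathcal L_\mu$ is then exactly a positive multiple of $\nabla J$.

For (d), put $f=r'-r$ and $r_t=r+tf$. The hypothesis gives $f_{ab}(r^\star-r_t)_{ab}\ge0$ for $t\in[0,1]$. By (2) and (10),

$$\frac{d}{dt}J(\pi_{r_t})=Q_{r_t}(f,r^\star-r_t)\ge0.$$

**Failure of gross substitutes.** Suppose $Q(\mathbf 1_a,\mathbf 1_b)>0$ for some distinct $a,b$. Choose an injective $w:\mathcal Z\to\mathbb R$ with its maximum at $a$ and its minimum at $b$. Put

$$f=\mathbf 1_a+\varepsilon w,\qquad g=-\mathbf 1_b+\varepsilon w.$$

Both functions order $\mathcal Z$ strictly as $w$ does. For small $\varepsilon>0$ we therefore have

$$f_{a'b'}\,g_{a'b'}>0\ \text{ for every pair }\{a',b'\},\qquad Q(f,g)<0.\tag{11}$$

In particular $Q(f)>0$. We use the model $r_\theta=r+\theta f$.

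Take $r^\star=r+sg$ with $s>0$. At $\theta=0$, every sampler has $\nabla\mathcal L_\mu<0$, while $\nabla J=sQ(f,g)<0$. Thus $|\nabla J+C\nabla\mathcal L_\mu|\ge s|Q(f,g)|$, contradicting (b). For small $\theta>0$, every difference $(r_\theta)_{a'b'}$ lies between $r_{a'b'}$ and $r^\star_{a'b'}$, yet $J$ decreases. This contradicts (d).

Next take $r^\star=r+g+tf$ with $t=-Q(f,g)/Q(f)>0$. Then $\nabla J=0$ at $\theta=0$, but (11) still gives $\nabla\mathcal L_\mu<0$ for every sampler. This contradicts (c).

For the last assertion, return to $r^\star=r+sg$. The loss of each pair is strictly convex in $\theta$ and is minimized at $sg_{a'b'}/f_{a'b'}$. Let $M$ be the largest ratio $g_{a'b'}/f_{a'b'}$. Every $\mathcal L_\mu$ is then minimized in $(0,Ms]$. For small $s$, continuity of the Hessian gives, throughout $[0,Ms]$,

$$\frac{d}{d\theta}J(\pi_{r_\theta})=sQ_{r_\theta}(f,g)-\theta Q_{r_\theta}(f)<0.$$

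Every such minimizer is therefore worse than $\theta=0$. ∎

#### B.1.2 Proof of Theorem 4.2

**Part (iii).** Let $E_{ab}=(\mathbf 1_a-\mathbf 1_b)(\mathbf 1_a-\mathbf 1_b)^\top$. In terms of the second-moment matrices $X$ of $f$ and $Y$ of $g$, the supremum is the semidefinite program

$$\sup\{\langle Q,Y\rangle:\ X,Y\succeq0,\ \langle Q,X\rangle\le1,\ \langle E_{ab},Y-X\rangle\le0\ \text{for every pair}\}.$$

It is strictly feasible at $X=2\varepsilon I$, $Y=\varepsilon I$ for small $\varepsilon$. With multipliers $k\ge0$ and $c_{ab}\ge0$, and with $L=\sum c_{ab}E_{ab}$, its Lagrangian is

$$k+\langle Q-L,Y\rangle+\langle L-kQ,X\rangle.$$

The dual is thus the program defining $\kappa$. By Theorem D.1 the values agree, and $\kappa$ is attained when finite. In particular, $\kappa=1$ exactly when $Q$ is a Laplacian, which by (10) is gross substitutes.

**Part (i).** By polarization, the inequality defining the alignment error is equivalent to $(1-m)Q\preceq CL_\mu\preceq(1+m)Q$. For $m<1$, some sampler satisfies this exactly when $\kappa\le(1+m)/(1-m)$.

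**Part (ii).** Write $L=L_\mu$. We first show that the factor is infinite unless $\ker L=\ker Q$.

If $y\in\ker L\setminus\ker Q$, take $e=0$, $F=\operatorname{span}(y)$ and $\hat f=y$. If instead $e\in\ker Q\setminus\ker L$, choose $y$ with $L(e,y)\ne0$ and $Q(y)>0$. This is possible because a real vector space is not the union of two proper subspaces. For $F=\operatorname{span}(y)$, the minimizer $\hat f$ is then a nonzero multiple of $y$. In both cases $Q(e-\hat f)>0=Q(e)$.

Now suppose the kernels agree, and work modulo the common kernel. Let $\ell_1\le\ell_2$ be the extreme eigenvalues of $L$ relative to $Q$. Put $k=\ell_2/\ell_1$ and $m=(k-1)/(k+1)$. A multiple of $L$ lies between $(1-m)Q$ and $(1+m)Q$.

The residual $x=e-\hat f$ is $L$-orthogonal to every $y\in F$. Hence $|Q(x,y)|\le m\sqrt{Q(x)Q(y)}$, which gives $Q(x+y)\ge(1-m^2)Q(x)$. So the factor is at most $1/(1-m^2)=(k+1)^2/(4k)$.

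If $k=1$, equality holds for $F=\{0\}$. Otherwise take $Q$-orthonormal extreme eigenvectors $v_1,v_2$, and set

$$e=v_1/\sqrt{\ell_1}+v_2/\sqrt{\ell_2},\qquad y=v_1/\sqrt{\ell_1}-v_2/\sqrt{\ell_2}.$$

Then $L(e,y)=0$ and $Q(e,y)=m\sqrt{Q(e)Q(y)}$, so $F=\operatorname{span}(y)$ gives equality. The least $k$ over all samplers is $\kappa$. ∎

### B.2 Statistical Considerations

#### B.2.1 Building Blocks

Telescoping along the ladder gives $f=\sum_jf_j\mathbf 1_{S_j}$ up to a function of the prompt. Therefore

$$Q^{1/2}f=\sum_j\frac{f_j}{D_j}\,q_j.\tag{12}$$

We use three lemmas, proved in Appendix C.1. Edges with $q_j=0$ are omitted whenever we divide by $\mu_j$.

**Lemma B.1.** *The ladder sampler has $\mu_j>0$ whenever $q_j\ne0$. For all $P\in\mathcal P_d$, it satisfies $\sum_jq_j^\top Pq_j/\mu_j\le\Lambda_d$.*

**Lemma B.2.** *For every pair $\{a,b\}$, the sum of $D_j$ along the ladder path from $a$ to $b$ is at most $4.1\,\sigma'(r_{ab})^{-1/2}$.*

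**Lemma B.3.** *Some $|\mathcal Z|\times d$ matrix $U$ with orthonormal columns satisfies $\sum_j\|U^\top q_j\|\ge\sqrt{\Lambda_d/2}$.*

Lemma B.1 yields the claim about maximum likelihood in Section 4.2. Let $G$ have columns $q_j/\sqrt{\mu_j}$, and let $X$ have rows $\sqrt{\mu_j}\,u_j^\top/D_j$. Then $Q^{1/2}u=GX$ and $I_\mu=X^\top X$. Hence $\operatorname{tr}(HI_\mu^{-1})$ is the trace of $G^\top G$ against a projection of rank at most $d$. This is at most the sum of the $d$ largest eigenvalues of $GG^\top$, which is at most $\Lambda_d$.

#### B.2.2 Proof of Theorem 4.3

Let $P=Q^{1/2}uH^+u^\top Q^{1/2}$. It is an orthogonal projection of rank at most $d$, so $P\in\mathcal P_d$. Define

$$\xi=\frac1n\sum_i\{Y_i-\sigma(r_{j_i})\}\,\frac{D_{j_i}q_{j_i}}{\mu_{j_i}}-Q^{1/2}e.$$

Since $\nabla_\theta\pi_{r_\theta}(S_j)=u^\top Q\mathbf 1_{S_j}$, we have $\widehat g-\nabla J=u^\top Q^{1/2}\xi$. Thus $\|\widehat g-\nabla J\|_{H^+}=\|P\xi\|$.

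**Bias.** By (12),

$$\mathbb E\,\xi=\sum_j\{\sigma(r^\star_j)-\sigma(r_j)-\sigma'(r_j)e_j\}D_jq_j.$$

By (9), each expression in braces has absolute value at most $\delta^2/D_j^2$. Since $D_j\ge2$, definition (4) gives

$$\|P\,\mathbb E\xi\|\le\frac{\delta^2}2\sum_j\|Pq_j\|\le\frac{\delta^2}2\sqrt{\Lambda_d}.$$

**Variance.** On edge $j$, put $p=\sigma(r_j)$ and $p^\star=\sigma(r_j^\star)$. Both $p^\star/p$ and $(1-p^\star)/(1-p)$ are at most $\exp\delta$. Hence

$$\mathbb E(Y-p)^2=p^\star(1-p)^2+(1-p^\star)p^2\le(\exp\delta)/D_j^2.$$

By Lemma B.1, the total variance of $P\xi$ is at most

$$\frac{\exp\delta}n\sum_j\frac{\|Pq_j\|^2}{\mu_j}\le\frac{\Lambda_d\exp\delta}{n}.$$

Adding the squared bias proves (7).

**Value gap.** Now let $e=h/\sqrt n$, so that $\delta=O(n^{-1/2})$. We have the orthogonal decomposition

$$Q^{1/2}(e-uH^+\widehat g)=(I-P)Q^{1/2}e-P\xi.$$

Together with (7), it gives

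$$n\,\mathbb E\,Q(e-uH^+\widehat g)\le\min_wQ(h-uw)+\Lambda_d+o(1).\tag{13}$$

The vector $\widehat g$ is an average of bounded independent vectors with mean $O(n^{-1/2})$. So $\mathbb E\|\widehat g\|^2=O(1/n)$, and Hoeffding's inequality gives $\mathbb P(\|\widehat g\|>n^{-1/4})=o(1/n)$.

For any reward $r'$, we have $\mathrm{Gap}(\pi_{r'})\le2\|r^\star-r'\|_\infty$. Since $\widehat g$ is bounded, this rare event contributes $o(1/n)$ to the expected gap. Outside it, differentiability of the model and (2) give

$$\mathrm{Gap}(\widehat\pi)=\tfrac12Q(e-uH^+\widehat g)+o(1)\,(\|e\|^2+\|\widehat g\|^2),$$

uniformly in $h$. Taking expectations and using (13) proves (8). ∎

#### B.2.3 Proof of Theorem 4.4

**The hard model.** Take $U$ from Lemma B.3. Let $x_j=U^\top q_j/\|U^\top q_j\|$, with $x_j=0$ if the denominator vanishes. Define

$$u=\sum_jD_j\mathbf 1_{S_j}x_j^\top.$$

For any pair, $u_{ab}$ is a signed sum of the vectors $D_jx_j$ along the ladder path. By Lemma B.2, no comparison carries much information:

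$$\sigma'(r_{ab})\|u_{ab}\|^2\le4.1^2=16.81.\tag{14}$$

On the other hand, $Q^{1/2}u=\sum_jq_jx_j^\top$, and $\operatorname{tr}H^{1/2}$ is the nuclear norm of this matrix. Therefore

$$\operatorname{tr}H^{1/2}\ge\operatorname{tr}(U^\top Q^{1/2}u)=\sum_j\|U^\top q_j\|\ge\sqrt{\Lambda_d/2}.\tag{15}$$

**From policies to estimates.** Let $\mathcal B$ be the ball of radius $R/\sqrt n$. For an output $\widehat\pi\in\Pi$, the gap under $r^\star=r+u\theta$ is

$$\Gamma(\theta)=V(r+u\theta)-\langle\widehat\pi,r+u\theta\rangle+\Omega(\widehat\pi).$$

This function is nonnegative and convex. Its Hessian does not depend on $\widehat\pi$ and tends to $H$ uniformly on $\mathcal B$. Let $\widehat\theta$ be its minimizer of least norm on $\mathcal B$. First-order optimality and Taylor's formula give

$$\Gamma(\theta)\ge\tfrac12H(\theta-\widehat\theta)-o(1/n)\qquad(\theta\in\mathcal B),\tag{16}$$

uniformly in $\widehat\pi$.

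**The information bound.** We use the van Trees argument (Gill and Levit, 1995). Fix a smooth density $p_0$ supported in the unit ball, with $I_0=\int\|\nabla p_0\|^2/p_0<\infty$. Draw $\theta$ from its rescaling to $\mathcal B$.

Condition on the procedure's internal randomness, so that each queried pair $\{a_i,b_i\}$ is a function of earlier labels. The gradient in $\theta$ of the joint log density of $\theta$ and the labels is

$$S=\text{prior score}+\sum_{i=1}^n\{Y_i-\sigma(r^\star_{a_ib_i})\}\,u_{a_ib_i}.$$

Given $\theta$, the summands are martingale differences. Also $\sigma'(r^\star_{ab})\le(1+o(1))\sigma'(r_{ab})$ uniformly on $\mathcal B$. By (14),

$$\mathbb E\|S\|^2\le n\{I_0/R^2+16.81+o(1)\}.$$

Integration by parts in $\theta$ gives $\mathbb E[(\widehat\theta-\theta)S^\top]=I$. The Cauchy–Schwarz inequality then yields

$$(\operatorname{tr}H^{1/2})^2=\big(\mathbb E\langle H^{1/2}(\widehat\theta-\theta),S\rangle\big)^2\le\mathbb E\,H(\widehat\theta-\theta)\cdot\mathbb E\|S\|^2.$$

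Choose $R$ with $I_0/R^2\le0.19$. Combining this inequality with (15) and (16) gives

$$n\,\mathbb E\,\Gamma(\theta)\ge\frac{\Lambda_d}{4\cdot17}-o(1),$$

uniformly over procedures. The supremum over $\mathcal B$ is at least this average. ∎

## C Proof of Auxiliary Results

### C.1 Auxiliary Results for Theorems 4.3 and 4.4

**Proof of Lemma B.1.** Suppose $q_j\ne0$ but $q_j^\top P_\star q_j=0$. Replace $P_\star$ by $(1-t)P_\star+tI/|\mathcal Z|\in\mathcal P_d$. The $j$th term of (4) gains an amount of order $\sqrt t$, while the others lose $O(t)$. This contradicts optimality.

The objective is therefore differentiable at $P_\star$. Its derivative toward any $P\in\mathcal P_d$ is nonpositive, which means

$$\sum_j\frac{q_j^\top Pq_j}{\sqrt{q_j^\top P_\star q_j}}\le\sum_j\sqrt{q_j^\top P_\star q_j}=\sqrt{\Lambda_d}.$$

Multiplying by $\sqrt{\Lambda_d}$ proves the claim. ∎

**Proof of Lemma B.2.** Write $D(z)=2\cosh(z/2)$. This function is convex and increasing on $[0,\infty)$, with $D(1)<2.26$ and $D(z)\ge2+z^2/4$. Let $\Delta=|r_{ab}|$.

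The path has at most two edges incident to a non-anchor, each of length at most $D(1)$. Suppose it also has $k$ edges between anchors. If $k=0$, its length is at most $2D(1)<4.1\,D(\Delta)$.

If $k\ge1$, the reward gaps of these $k$ edges are each at least 1 and sum to at most $\Delta+1$. So $k\le\Delta+1$. By convexity, their total length is largest when all but one of the gaps equal 1. The path therefore has length at most

$$(k+1)D(1)+D(\Delta+2-k).$$

This expression is convex in $k\in[1,\Delta+1]$, so it suffices to check the endpoints. At $k=1$,

$$2D(1)+D(\Delta+1)\le\{D(1)+\exp(1/2)\}D(\Delta)<4.1\,D(\Delta).$$

At $k=\Delta+1$,

$$(\Delta+3)D(1)\le2.26(\Delta+3)\le4.1(2+\Delta^2/4)\le4.1\,D(\Delta).$$

The middle inequality holds because $1.025\Delta^2-2.26\Delta+1.42$ has negative discriminant. ∎

**Proof of Lemma B.3.** Increase the eigenvalues of $P_\star$ within $[0,1]$ until they sum to $d$. This gives $P=O\operatorname{diag}(p)O^\top\succeq P_\star$ with $O$ orthogonal. By Theorem D.2, there is a matrix $U_0$ with $d$ orthonormal columns whose rows $w_i$ satisfy $\|w_i\|^2=p_i$.

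For independent uniform signs $\varepsilon_i$, put $U=O\operatorname{diag}(\varepsilon)U_0$. Its columns are orthonormal, and

$$U^\top q_j=\sum_i\varepsilon_i(O^\top q_j)_i\,w_i,\qquad\mathbb E\|U^\top q_j\|^2=q_j^\top Pq_j.$$

Theorem D.3 gives $\mathbb E\sum_j\|U^\top q_j\|\ge\sqrt{\Lambda_d/2}$. Some choice of signs attains at least this value. ∎

### C.2 Results of Section 5

**Proof of Proposition 5.1.** In (i), the policy is the gradient of the smooth convex function

$$V(r)=\tau\sum_x\rho(x)\,\mathbb E\log\sum_aW(a)\exp\{r(a)/\tau\}.$$

It is thus a pipeline whose penalty is the convex conjugate of $V$. The Hessian form is $\tau^{-1}\sum_x\rho(x)\,\mathbb E\operatorname{Var}_{p_W}(f)$, which has the stated off-diagonal entries.

In (ii), the optimality condition at prompt $x$ is $\beta\varphi'(\pi_r/\pi_{\rm ref})=r-\lambda_x$. Differentiating gives $d\pi_r(a\mid x)=w(a)\{dr(a)-d\lambda_x\}$. Normalization forces $d\lambda_x=\sum w\,dr/\sum w$, and the formula follows. ∎

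**Proof of Proposition 5.2.** Call $\mathbf 1_a-\mathbf 1_b$ a *swap* if $\{a,b\}$ is a pair. If $\kappa<\infty$, then $Q$ has the same range as some Laplacian, so its range is spanned by swaps.

In (i), we have $\operatorname{rank}Q\le k$. Otherwise $\nabla V$ would embed a $(k+1)$-dimensional ball in $\Pi$, whose Hausdorff dimension is at most $k$. If the range were spanned by swaps, at most $k$ of them would suffice. Then at most $2k$ rows of $Q$ would be nonzero, a contradiction.

In (ii), let $A$ be the set of trajectories through the history. Let $A'\subset A$ be those that continue with the given reply, whose probability is $p\in(0,1)$. Every feasible policy satisfies $\pi(A')=p\,\pi(A)$. Hence every $w$ in the range of $Q$ satisfies $w(A')=p\,w(A)$.

For a swap, both $w(A')$ and $w(A)$ lie in $\{-1,0,1\}$, which forces $w(A)=0$. If swaps spanned the range, we would have $\nabla_r\pi_r(A)=Q\mathbf 1_A=0$, a contradiction. ∎

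**Proof of Theorem 5.3.** By the chain rule, the token-level KL penalty equals a sequence-level KL penalty. Proposition 5.1 then gives sufficiency.

For necessity, it is enough to consider one prompt. Let $v(z)=\max_p\{\langle p,z\rangle-\omega(p)\}$. Every interior $p$ equals $\nabla v(z)$ for some $z$. By the inverse function theorem, $v$ is $C^2$ near that $z$. Its Hessian $K(p)$ annihilates constants and inverts the Hessian of $\omega$ along the simplex.

Dynamic programming gives $V=V_\varnothing$, where $V_h=v((V_{hi})_i)$ for a prefix $h$ and $V_a=r(a)$ for a complete response. Any assignment of interior next-token distributions $p_h$ arises from some reward. Indeed, we can choose the values from the root downward, using $v(z+c\mathbf 1)=v(z)+c$. Differentiating the recursion twice gives

$$Q(\mathbf 1_a,\mathbf 1_b)=\sum_h\pi(h)\sum_{k,l}K_{kl}(p_h)\,\pi(a\mid hk)\,\pi(b\mid hl).\tag{17}$$

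For $k\ne l$, define $\lambda_{kl}(p)=-K_{kl}(p)/(p_kp_l)$. Fix interior distributions $p,p'$, a token $i$, and tokens $k\ne l$. Take $T=t+1$. Let $a$ and $b$ consist of $t$ copies of $i$, followed by $k$ and $l$ respectively. Along their common prefix, assign $p$ at the first $t$ steps and $p'$ at the last step. Then (17) becomes

$$\frac{Q(\mathbf 1_a,\mathbf 1_b)}{\pi(a)\pi(b)}=\sum_{s=0}^{t-1}\frac{K_{ii}(p)}{p_i^{s+2}}-\frac{\lambda_{kl}(p')}{p_i^t}=p_i^{-t}\Big\{(1-p_i^t)\frac{K_{ii}(p)}{p_i(1-p_i)}-\lambda_{kl}(p')\Big\}.$$

Gross substitutes makes this nonpositive for every $t$. Letting $t\to\infty$ and using $K(p)\mathbf 1=0$, we obtain

$$\sum_{i'\ne i}\frac{p_{i'}}{1-p_i}\,\lambda_{ii'}(p)=\frac{K_{ii}(p)}{p_i(1-p_i)}\le\inf_{p',\,k\ne l}\lambda_{kl}(p')=:\lambda.$$

The left side is an average, with positive weights, of numbers that are at least $\lambda$. All of them therefore equal $\lambda$. Since $p$ and $i$ were arbitrary, $K(p)=\lambda\{\operatorname{diag}(p)-pp^\top\}$ for every interior $p$, and $\lambda>0$.

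The penalty $\lambda^{-1}\sum_ip_i\log p_i$ produces the same $K$, so it differs from $\omega$ by an affine function. Absorbing that function into $p_0$ and a constant gives the claim with $\beta=1/\lambda$. ∎

## D Supporting Theorems

**Theorem D.1 (Conic duality; Ben-Tal and Nemirovski, 2001).** *If a semidefinite maximization problem is strictly feasible and has finite value, its dual has the same value and attains it. If the value is infinite, the dual is infeasible.*

**Theorem D.2 (Horn, 1954).** *If $p_1,\dots,p_N\in[0,1]$ sum to an integer $d$, some real orthogonal projection of rank $d$ has diagonal $(p_1,\dots,p_N)$.*

**Theorem D.3 (Latała and Oleszkiewicz, 1994).** *For finitely many vectors $w_i$ in a normed space and independent uniform signs $\varepsilon_i$,*

$$\mathbb E\Big\|\sum_i\varepsilon_iw_i\Big\|^2\le2\Big(\mathbb E\Big\|\sum_i\varepsilon_iw_i\Big\|\Big)^2.$$
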